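\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Clm}{Claim}[section]

\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\1}{\mathbf 1}
\newcommand{\vol}{\operatorname{vol}}

\title{Learning-to-initialize the exponential forecaster:\\
tight rates and a phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how quickly the initialization of the exponential forecaster can
be meta-learned. Balcan, Khodak, Sharma, and Talwalkar posed this as online
learning of a density on a $d$-dimensional domain, where each of $T$ tasks
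charges the negative logarithm of the mass given to a ball of volume $1/G$.
They obtained regret $\tilde O(\sqrt{BG}\,T^{3/4})$ when the best density has
relative entropy $B^2$, and suggested competing with bounded densities
instead. For every fixed $d$ we show that the minimax regret is
$\Theta(B\sqrt{GT})$ in the first case and $\tilde\Theta(G(T/G)^{d/(2d+1)})$
in the second. A phase transition lies between the two. Against densities
bounded in $L^p$, $p>1$, the optimal exponent of $T$ is
$\max\{\frac d{2d+1},\frac{d-1}{2(d-1/p)}\}$, which changes form at
$p=\frac{2d}{d+1}$. The lower bounds come from three different constructions,
and they carry over to the actual excess regret of the forecaster on dispersed
losses. We match them using a multi-scale decomposition of the incidences
between points and congruent balls.
\end{abstract}

\section{Introduction}

Tuning the parameters of a combinatorial algorithm often amounts to online
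learning of piecewise-Lipschitz losses. When the discontinuities of these
losses are dispersed, the exponential forecaster has sublinear regret
\cite{bdv}. Balcan, Khodak, Sharma, and Talwalkar \cite{bkst} showed that its
initial density $w$ can be learned from related tasks. Their within-task bound
depends on $w$ through the \emph{negative log-overlap} $-\log w(C_t)$, where
$C_t$ is a small ball around the optimum of task $t$. Their main technical
result is an online algorithm for this sequence of losses.

That algorithm has regret $\tilde O(\sqrt{BG}\,T^{3/4})$ over $T$ tasks
\cite[Theorem~3.2]{bkst}. Here $1/G$ is the volume of a ball and $B^2$ is the
KL-divergence of the best initialization from uniform. The authors single out
three features of this bound: the slow rate in $T$, the unbounded quantity $B$
that must be guessed in advance, and the factor $\sqrt G$, which is
exponential in the dimension. They also propose competing only with densities
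bounded by a constant. Since the losses are exp-concave and the sets are just
congruent balls, one might hope for logarithmic regret. We show that the
regret is polynomial in both settings, and we find the exponents.

{\bf Initializations of bounded entropy.} The minimax regret is
$\Theta(B\sqrt{GT})$ for every fixed $d$, including $d=1$. Thus the rate
improves to $\sqrt T$ and no further, the dependence on $B$ is unavoidable,
and the factor $\sqrt G$ is correct. The upper bound is a short adaptation of
a known algorithm and does not require knowing $B$. The new part is the lower
bound.

{\bf Smooth initializations.} Our main result concerns comparators that give
every set $E$ mass at most $\kappa\vol(E)^\sigma$. Bounded densities are the
case $\sigma=1$, and a bound in $L^p$ corresponds to $\sigma=1-1/p$. For
constant $\kappa\ge2$ the minimax regret is
\begin{equation}\label{eq:theta}
G\,(T/G)^{\theta}\,T^{o(1)},\qquad\text{where}\qquad
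\theta=\max\left\{\frac d{2d+1},\ \frac{d-1}{2(d-1+\sigma)}\right\}.
\end{equation}
The factor $T^{o(1)}$ is polylogarithmic when $\sigma>\frac{d-1}{2d}$. The
first term comes from densities that oscillate throughout the domain, and the
second from densities that hide a little mass in thin caps of a ball. Both
lower bounds use i.i.d.\ tasks. The upper bound holds for adversarial tasks,
so no other arrangement of balls gives a larger exponent.

\subsection{Related work}

Meta-learning by online optimization of regret upper bounds is due to
\cite{aruba}. After \cite{bkst}, it was applied to bandits \cite{bandits} and
to learning Lipschitz priors on the line for private quantile release
\cite{quantiles}. The lower bound of \cite[Theorem~2.2]{bkst} concerns the
within-task cost of discontinuities and does not depend on $T$. We know of no
earlier lower bound for the log-overlap problem.

Formally, this problem is portfolio selection \cite{cover} with one asset for
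each point of the domain and returns in $\{0,1\}$. For finitely many assets,
the $T^{3/4}$ rate of exponentiated gradient \cite{hssw} was improved to
$\sqrt T$ by the Soft-Bayes method of Orseau, Lattimore, and Legg
\cite{softbayes}, whose update we use in Theorem~\ref{thm:kl-upper}. Bisection
is a standard way to force linear regret on a continuum \cite{isotonic,bds}.
Theorem~\ref{thm:kl-lower} shows how much of it fits within an entropy budget.

Cube-root rates in one dimension are familiar from online isotonic regression
\cite{isotonic} and uniform deconvolution \cite{gj}. Up to logarithms they
persist for scale mixtures of uniform densities on boxes, under conditions
that include a lower bound on the density \cite{kkg}. For the convex hull of
halfspace indicators, Makovoz \cite{makovoz} and Siegel and Xu \cite{sx}
obtained the $L^2$ approximation rate $k^{-1/2-1/(2d)}$, which suggests the
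exponent $\frac d{2d+1}$. These are the closest precedents for our upper
bound, but they control additive error. We need relative error on balls that
may have very little mass, and the second term of \eqref{eq:theta} shows that
this can change the answer.

Our geometric decomposition is in the spirit of economic cap coverings
\cite{bl} and shallow packings \cite{ezra}. Its counting step uses the
parametrization of Minty \cite{minty}, much as in Dudley's approximation of
convex bodies \cite{dudley}. Our sparsification lemma is a deterministic
relative of Bansal's sub-isotropic rounding \cite{bansal}. Encoding bits in
disjoint caps is classical \cite{dudley,bronshtein}, as is bounding log-loss
regret from below by mutual information \cite{ho}.

\section{Preliminaries and the cost of not knowing the initialization}

This section defines the online problem and the comparators we consider. It
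then shows that lower bounds for this problem apply to the exponential
forecaster itself. Proofs omitted from the main text are in
Appendix~\ref{app}.

\subsection{Meta-learning setup}

Let $C=[0,1]^d$, fix a radius $0<r\le\frac1{100d}$, and write $\B(x,r)$ for
the closed Euclidean ball. Set $G=1/\vol(\B(0,r))$. In \cite{bkst} the radius
is $r=m^{-\beta}$, where $m$ is the number of rounds in a task and $\beta$ is
the dispersion parameter. We identify a density $w$ with its measure, so that
$w(E)=\int_Ew$. The uniform density on $E$ is $v_E$, and $v=v_C$.

The learner knows $r$ and $T\ge G$. Before task $t\in[T]$ it chooses a
probability density $w_t$ on $C$. It then observes the task optimum
$x_t\in[r,1-r]^d$ and pays $f_t(w_t)$, where
\[
f_t(w)=-\log w(C_t),\qquad C_t=\B(x_t,r).
\]
Its {\bf regret} against $w$ is $F_T(w)=\sum_{t=1}^T(f_t(w_t)-f_t(w))$. We
consider deterministic learners. By convexity of $f_t$, a randomized learner
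does no better in expectation on a fixed sequence than the learner that plays
its mean.

Both of our algorithms use the standard {\bf Bayesian mixture} \cite{cover}.
Given countably many learners $e$ with prior probabilities $\pi(e)$, it plays
the average of their densities $w_t^e$ with weights proportional to
$\pi(e)\prod_{s<t}w_s^e(C_s)$. Then
$\prod_tw_t(C_t)=\sum_e\pi(e)\prod_tw_t^e(C_t)$, so for every $e$
\begin{equation}\label{eq:bayes}
\sum_tf_t(w_t)\le\sum_tf_t(w_t^e)+\log\frac1{\pi(e)}.
\end{equation}

\subsection{Comparator classes}

The first class consists of densities with $D_{KL}(w\|v)\le B^2$. The second
extends the bounded densities proposed in \cite[Section~3.1]{bkst}.

\begin{Def}
For $\kappa\ge2$ and $\sigma\in(0,1]$, a probability density $w$ on $C$ is
$(\kappa,\sigma)$-{\bf smooth} if $w(E)\le\kappa\vol(E)^\sigma$ for all Borel
sets $E$. We write $F_T^*(\kappa,\sigma)$ for the infimum over learners of the
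supremum of $F_T(w)$ over task sequences and $(\kappa,\sigma)$-smooth $w$.
\end{Def}

By H\"older's inequality, $\|w\|_{L^p}\le\kappa$ implies
$(\kappa,1-1/p)$-smoothness. Unless stated otherwise, constants hidden by
$\lesssim$, $O$, $\Omega$, and $\Theta$ depend only on $d$, $\sigma$, and a
slack parameter $\epsilon$ when one is present. The notation $\tilde O$ also
hides powers of $\log(\kappa T)$.

\subsection{Log-overlap as within-task regret}

The exponential forecaster with initialization $w$ and step-size $\lambda$
draws its $i$th action on task $t$ from the density proportional to
$w\exp(-\lambda\sum_{j<i}\ell_{t,j})$. Let $\mathbf R_t(w)$ be its expected
regret on that task. In \cite{bkst} the log-overlap appears in an upper bound
on $\mathbf R_t(w)$. On the following tasks it gives a lower bound too.

\begin{Lem}\label{lem:transfer}
Fix $\lambda\in(0,1]$ and an integer $M\le m$ with
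$\gamma:=Ge^{-\lambda M}\le\lambda$. Let $\ell_{t,i}=1-\1_{C_t}$ for $i\le M$
and $\ell_{t,i}=0$ for $M<i\le m$. Given initializations $w_t$, put
$\tilde w_t=(w_t+\gamma v)/(1+\gamma)$. Then for every density $w$,
\[
\frac1T\sum_{t=1}^T\big(\mathbf R_t(w_t)-\mathbf R_t(w)\big)
\ge\frac1{\lambda T}\sum_{t=1}^T\big(f_t(\tilde w_t)-f_t(w)\big)-2.
\]
\end{Lem}

\begin{proof}
Let $p=w(C_t)$. The expected loss in round $i+1\le M$ is $\varphi(i)$, where
$\varphi(y)=\frac{(1-p)e^{-\lambda y}}{p+(1-p)e^{-\lambda y}}$, and the
optimum has loss zero. Since $\varphi$ is non-increasing with values in
$[0,1]$, the sum $\mathbf R_t(w)$ exceeds
\[
\int_0^M\varphi=-\tfrac1\lambda\log\big(p+(1-p)e^{-\lambda M}\big)
\]
by a number in $[0,1]$. Hence $\lambda\mathbf R_t(w)\le f_t(w)+\lambda$. The
same formula for $w_t$ gives
$\lambda\mathbf R_t(w_t)\ge-\log(w_t(C_t)+\gamma/G)
=f_t(\tilde w_t)-\log(1+\gamma)\ge f_t(\tilde w_t)-\lambda$.
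\end{proof}

Take $\beta\le1/2$, $r=m^{-\beta}$, $\lambda=\Theta(m^{-1/2})$, and
$M=\lceil\sqrt m\log^2m\rceil$. The hypothesis holds for large $m$. Only $M$
losses in each task are non-constant, so the tasks are $\beta$-dispersed in
the sense of \cite[Definition~2.1]{bkst}. Consequently, if the log-overlap
regret must be at least $F$, then any method of choosing initializations has
task-averaged regret at least $\Omega(F\sqrt m/T)-2$ above that of the
comparator.

\section{Competing with initializations of bounded entropy}

We begin with the setting of \cite[Theorem~3.2]{bkst}. There $B$ refers to the
unconstrained optimum in hindsight, so our lower bound must keep the entropy
of that optimum small.

\begin{Thm}\label{thm:kl-lower}
Let $B^2\ge12d$ and $T\ge B^2G$. For every learner there are a task sequence
and a density $w^*$, minimizing $\sum_tf_t$ over all densities, such that
\[
D_{KL}(w^*\|v)\le B^2\qquad\text{and}\qquad
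F_T(w^*)\ge\frac{B\sqrt{GT}}{10\sqrt{d\,6^d}}.
\]
\end{Thm}

The construction runs $n$ steps of bisection at each of $\Theta(G)$ separate
sites, which costs the learner $\Theta(Gn)$. All other tasks are placed
elsewhere and carry no information. The optimum therefore gives the bisection
sites total mass only $\Theta(Gn/T)$, and locating this mass to $n$ digits
costs entropy $\Theta(Gn^2/T)$. We can thus afford $n\approx B\sqrt{T/G}$.

Taking $B^2=T/G$ shows that the regret is linear if the comparator is
unrestricted. Also, $G/6^d\ge(m^\beta/12)^d$, so the growth with task length
and the exponential growth with dimension are both inherent.

For the upper bound we combine the Soft-Bayes update \cite{softbayes} with
uniform mixing. Given $\eta>0$, start from $u_1=v$ and set
\begin{equation}\label{eq:soft}
w_t=\frac{u_t+\eta Gv}{1+\eta G},\qquad
u_{t+1}=\frac{u_t}{1+\eta}\left(1+\frac{\eta\1_{C_t}}{u_t(C_t)}\right).
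\end{equation}

\begin{Thm}\label{thm:kl-upper}
The update \eqref{eq:soft} satisfies $F_T(w)\le D_{KL}(w\|v)/\eta+\eta GT$ for
every $w$. A Bayesian mixture over $\eta$ satisfies $F_T(w)\le3B\sqrt{GT}$
simultaneously for all $B\ge1$ and all $w$ with $D_{KL}(w\|v)\le B^2$.
\end{Thm}

\begin{proof}
Let $p_t=w(C_t)$ and $q_t=u_t(C_t)$. By Gibbs' inequality and
$\frac y{1+y}\le\log(1+y)\le y$,
\[
D_{KL}(w\|v)\ge\int w\log u_{T+1}
\ge\eta\sum_t\left(\frac{p_t}{q_t+\eta}-1\right)
\ge\eta\sum_t\log\frac{p_t}{q_t+\eta}.
\]
The first claim follows because $w_t(C_t)=(q_t+\eta)/(1+\eta G)$. For the
second, give $\eta=2^i/\sqrt{GT}$ prior probability $2^{-i-1}$ for each
$i\ge0$. Applying \eqref{eq:bayes} with $2^i\le B<2^{i+1}$ gives regret at
most $\frac52B\sqrt{GT}+\log(2B)\le3B\sqrt{GT}$.
\end{proof}

The density $w_t$ is constant on each cell cut out by $C_1,\dots,C_{t-1}$. So
one can adapt to $B$ while working on the adaptive discretization of
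\cite{bkst}, a possibility left open there.

\section{Competing with smooth initializations}

Bisection needs a comparator that concentrates on exponentially small sets,
which smoothness rules out. We now give two constructions that survive this
restriction and then an algorithm that matches the stronger of the two.

\subsection{Two lower bounds}

Both constructions hide independent signs in the comparator. The following
form of the mutual information bound charges the learner for each sign that
the tasks reveal.

\begin{Lem}\label{lem:info}
Let $\nu$ be a finite measure on $[r,1-r]^d$ with $\nu(\B(z,r))\le1$ for all
$z$. For $s\in\{\pm1\}^n$, let $w^s$ be a density supported on points $z$
where equality holds. Draw $s$ uniformly, and then draw $x_1,\dots,x_T$
independently from $w^s(\B(x,r))\,\nu(dx)$. Every learner satisfies
\[
\E F_T(w^s)\ge\frac12\sum_{i=1}^n\E\big[\E[s_i\mid x_1,\dots,x_T]^2\big].
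\]
\end{Lem}

In the first construction each sign perturbs the uniform density on a cube of
side $h$. Averaging over a ball damps a typical frequency of order $1/h$ by
$(h/r)^{(d+1)/2}$. The signs become visible once $Th^d(h/r)^{d+1}\approx1$.

\begin{Thm}\label{thm:wave}
For all $d\ge1$ we have $F_T^*(2,1)\gtrsim G(T/G)^{d/(2d+1)}$.
\end{Thm}

The second construction uses $\Theta(G)$ balls, each with $J$ pairs of
disjoint thin caps. A sign selects one cap from each pair. Most tasks at a
site repeat the central ball, which discourages the learner from moving mass
outside it to cover several caps at once. The remaining tasks reveal single
caps.

\begin{Thm}\label{thm:caps}
For $d\ge2$, $\kappa\ge2$, and $\sigma\in(0,1]$ we have
\[
F_T^*(\kappa,\sigma)\gtrsim
\min\left\{G(\kappa T/G)^{\frac{d-1}{2(d-1+\sigma)}},\ \sqrt{GT}\right\}.
\]
\end{Thm}

\subsection{An algorithm based on sparse initializations}\label{sec:alg}

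Our learner is a Bayesian mixture of fixed densities. For integers $S,n\ge1$,
cubes $Q_1,\dots,Q_S$ of the grid of side $2^{-n}$ on $C$, and weights
$b_1,\dots,b_S\in[T]$, it includes
\begin{equation}\label{eq:expert}
\tilde w=\frac{v+\sum_ib_iv_{Q_i}}{1+\sum_ib_i}
\qquad\text{with prior probability}\qquad2^{-S-n}(2^{nd}T)^{-S}.
\end{equation}
These probabilities sum to one and do not depend on $\kappa$ or $\sigma$. By
\eqref{eq:bayes}, it suffices to find in hindsight a sparse density whose loss
is close to that of the comparator.

The difficulty is that the permitted error on $C_t$ scales with $w(C_t)$. We
handle it by splitting the relation $z\in C_t$ into product sets, which we
call blocks. The blocks come in generations, and later generations lie closer
to the boundaries of the balls. The lemma does not assume smoothness.

\begin{Lem}\label{lem:blocks}
For each $\epsilon\in(0,1)$ there is an integer $K=K(d,\epsilon)\ge2$ with the
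following property. Let $w$ be a measure on $C$ of mass at most one, with
$w(C_t)\ge\frac1{2T^2}$ for all $t$. Then there are finite families
$\cR_0,\cR_1,\dots$, whose members $R$ carry sets $X_R\subset[T]$ and Borel
sets $Z_R^\circ\subset Z_R\subset C$, such that:
\begin{enumerate}
\item[(a)] For each $J\ge0$, the sets $X_R\times Z_R^\circ$ for
$R\in\bigcup_{j<J}\cR_j$, together with the sets $X_R\times Z_R$ for
$R\in\cR_J$, are pairwise disjoint and cover $\{(t,z):z\in C_t\}$.
\item[(b)] $|\cR_j|\lesssim GK^{j(d-1+\epsilon)}\log T$, and
$\vol(Z_R)\lesssim K^{-j(d+1)}/G$ for $R\in\cR_j$.
\item[(c)] For all $t$ and $j$,
\[
\sum_{R\in\cR_j:\,t\in X_R}\big(w(Z_R^\circ)+w(C_t\cap Z_R)\big)
\lesssim K^{j\epsilon}\,w(C_t).
\]
\end{enumerate}
\end{Lem}

Part (c) turns additive approximations on the blocks into relative
approximations on the balls. By part (b), later generations have more blocks
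but less total volume, so a smooth comparator gives them little mass. The
phase transition occurs where these two effects balance. To exploit the small
mass we use lighter atoms in later generations, as the next lemma allows.

\begin{Lem}\label{lem:sparse}
Let $w$ be a finite measure on a finite set $\Omega$. Let
$a:\Omega\to(0,\infty)$ and $\phi:\Omega\to\R^T$, and let $H$ be a linear
space of real functions on $\Omega$. There is a nonnegative measure $\hat w$
on at most $2(\dim H+1)+\int a^{-1}dw$ points of $\Omega$ such that
$\int h\,d\hat w=\int h\,dw$ for all $h\in H$ and
\[
\Big\|\int\phi\,d(\hat w-w)\Big\|_2^2\le2\int a\|\phi\|_2^2\,dw.
\]
\end{Lem}

Together the two lemmas give the following guarantee.

\begin{Thm}\label{thm:upper}
Let $\theta$ be as in \eqref{eq:theta}. For every task sequence, every
$(\kappa,\sigma)$-smooth $w$, and every $\epsilon>0$, the Bayesian mixture of
the densities \eqref{eq:expert} satisfies
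\[
F_T(w)=\tilde O\big(G(\kappa T/G)^{\theta+\epsilon}\big).
\]
If $\sigma>\frac{d-1}{2d}$, the bound also holds with $\epsilon=0$.
\end{Thm}

\subsection{Putting the bounds together}

A $(2,1)$-smooth density is $(\kappa,\sigma)$-smooth for all admissible
$\kappa$ and $\sigma$. Theorems~\ref{thm:wave}, \ref{thm:caps},
and~\ref{thm:upper} therefore yield our main result.

\begin{Cor}
Fix $d\ge1$, $\kappa\ge2$, and $\sigma\in(0,1]$. Uniformly in $G\le T$,
\[
F_T^*(\kappa,\sigma)=
\begin{cases}
\tilde\Theta\big(G(T/G)^{\frac d{2d+1}}\big)
&\text{if }\sigma>\frac{d-1}{2d},\\[4pt]
G(T/G)^{\frac{d-1}{2(d-1+\sigma)}}\,T^{o(1)}
&\text{if }\sigma\le\frac{d-1}{2d}.
\end{cases}
\]
\end{Cor}

The comparators in both lower bounds satisfy $\|w\|_{L^p}\le\kappa$ for
$1/p=1-\sigma$. The same rates thus hold for $L^p$ balls, with the transition
at $p=\frac{2d}{d+1}$. When $d\ge2$ the exponent rises continuously to $1/2$
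as $p\to1$, in agreement with Theorem~\ref{thm:kl-lower}. When $d=1$ it equals
$1/3$ for every $p>1$ and jumps to $1/2$ under an entropy bound alone.

The dependence on $\kappa$ also changes. For $\sigma=1$ we have
$D_{KL}(w\|v)\le\log\kappa$, so the rate $\sqrt T$ is available at a cost
logarithmic in $\kappa$. For $d\ge2$ any smaller power of $T$ must cost a
power of $\kappa$, because Theorem~\ref{thm:caps} reaches $\sqrt{GT}$ at
$\kappa=(T/G)^{1/(d-1)}$.

\section{Conclusion}

We found the optimal exponents for learning an initialization under the
log-overlap loss, for comparators ranging from bounded entropy to bounded
density. The lower bounds measure the cost of competing with the best fixed
initialization at a given radius or, through Lemma~\ref{lem:transfer}, a given
step-size. They do not restrict methods that change the within-task algorithm
or settle for a looser benchmark, for example by enlarging the balls.

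Some gaps remain. We have not determined the dimension-dependent constants,
the subpolynomial factors, or the exact dependence on $\kappa$ when
$\sigma>\frac{d-1}{2d}$. We also do not know an efficient implementation of
the mixture in Section~\ref{sec:alg}.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:kl-lower}}

\begin{proof}
Take a maximal subset of $[3r,1-3r]^d$ with pairwise distances greater than
$6r$. Balls of radius $6r$ about its points cover that cube, so it has at
least $(1-6r)^d6^{-d}G\ge0.94\cdot6^{-d}G$ points. Put
$N=\lceil6^{-d}G/4\rceil$. Since $6^{-d}G\ge(12r)^{-d}>8$, we have
$2N\le\frac34\,6^{-d}G$, and in particular $N\le G/16$. So $C$ contains $2N$
disjoint balls of radius $3r$. Call half of them \emph{search sites} and the
others \emph{filler sites}.

Let $y=T/N\ge16B^2\ge192$ and $z=B\sqrt{y/(3d)}$, so that
$27<2\sqrt y\le z\le y/4$. Assign $n=\lfloor z\rfloor$ tasks to each search
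site, and divide the rest as evenly as possible among the filler sites. The
number $n_j$ assigned to site $j$ lies in $[1,y]$.

{\it The sequences.} A task at a filler site always uses the ball of radius
$r$ concentric with the site. A search site maintains a ball $\B(c,\rho)$,
initially concentric with the site and of radius $r$. A task there uses one of
the two disjoint balls $\B(c\pm(r+\rho/3)e_1,r)$. The maintained ball is then
replaced by $\B(c\pm\frac23\rho e_1,\rho/3)$ with the same sign, which lies in
both the old maintained ball and the task's ball. All task balls stay inside
the site, because $c$ is within $r-\rho$ of its center.

Allowing every order of the sites and every choice of signs gives
$A=2^{Nn}\,T!/\prod_jn_j!$ sequences. After any prefix, the possible next
balls are pairwise disjoint. By induction on the length of the prefix, the
products $\prod_tw_t(C_t)$ sum to at most one over these sequences. On some
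sequence the learner's total loss is therefore at least
\[
\log A\ge\sum_jn_j\log\frac T{n_j}+N(n\log2-2-\log y),
\]
where we used $k\log k-k\le\log k!\le k\log k-k+1+\frac12\log k$.

{\it The optimum.} Let $D_j$ be the intersection of the task balls at site $j$
in this sequence. The sites are disjoint, so every density has loss at least
$\sum_jn_j\log(T/n_j)$. The density $w^*=\sum_j\frac{n_j}Tv_{D_j}$ attains
this value. Each $D_j$ is a cell of the discretization in \cite{bkst}, so
$w^*$ is also the comparator used there. We have $\vol(D_j)=1/G$ at filler
sites and $\vol(D_j)\ge3^{-dn}/G$ at search sites. Since $n_j/T\le1/N$,
\[
D_{KL}(w^*\|v)\le\log\frac GN+\frac ny\,dn\log3
\le\log(4\cdot6^d)+\frac{\log3}3B^2\le B^2.
\]
Finally, $n\log2\ge0.66z$ and $2+\log y\le0.53\sqrt y\le0.27z$. Hence
\[
F_T(w^*)\ge0.39Nz=0.39B\sqrt{NT/(3d)}\ge\frac{B\sqrt{GT}}{10\sqrt{d\,6^d}}.
\qedhere
\]
\end{proof}

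\subsection{Proof of Lemma~\ref{lem:info}}

\begin{proof}
By Fubini's theorem, $\int w(\B(x,r))\,\nu(dx)=\int\nu(\B(z,r))\,w(dz)\le1$
for every density $w$, with equality for $w^s$. Write
$\mathbf x=(x_1,\dots,x_T)$. With respect to $\nu^T$, the function
$P_s(\mathbf x)=\prod_tw^s(C_t)$ is the conditional density of $\mathbf x$,
while $Q(\mathbf x)=\prod_tw_t(C_t)$ has integral at most one. Let $P$ be the
average of the $P_s$. Then
\[
\E F_T(w^s)=\E\log\frac{P_s}P+\E\log\frac PQ\ge I(s;\mathbf x)
\ge\sum_iI(s_i;\mathbf x),
\]
where the last step uses the independence of the signs. Pinsker's inequality,
applied to the posterior of $s_i$, gives
$I(s_i;\mathbf x)\ge\frac12\E[\E[s_i\mid\mathbf x]^2]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wave}}

We use the Fourier transform
$\hat g(\omega)=\int g(x)e^{-2\pi i\langle\omega,x\rangle}dx$. The transform
of the uniform density on the unit ball is $\Phi(|\omega|)$, where $\Phi$ is
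real-analytic and, for a constant $c_d>0$,
\begin{equation}\label{eq:bessel}
\Phi(\rho)=c_d\,\rho^{-(d+1)/2}
\Big(\cos\big(2\pi\rho-\tfrac{(d+1)\pi}4\big)+O(1/\rho)\Big)
\qquad\text{as }\rho\to\infty.
\end{equation}
This is the usual Bessel function asymptotic \cite[Chapter~IV]{sw}. Let $\psi$
equal $1$ on $[0,\frac12)\times[0,1)^{d-1}$, equal $-1$ on the rest of
$[0,1)^d$, and vanish elsewhere.

\begin{Clm}\label{clm:fourier}
There is $c=c(d)>0$ such that for all $y\ge1$,
\[
\int|\hat\psi(\omega)|^2\,
\1\big\{|\Phi(y|\omega|)|\ge cy^{-(d+1)/2}\big\}\,d\omega\ge c.
\]
\end{Clm}

\begin{proof}
The integral of $|\hat\psi|^2$ over the sphere of radius $\rho$ is continuous
in $\rho>0$ and not identically zero. It is thus bounded below by a positive
constant on some interval $[a,b]$ with $0<a<b$. It suffices to show that for
small $c$ we have $|\Phi(y\rho)|\ge cy^{-(d+1)/2}$ on at least half of
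$[a,b]$. For $y$ above some $y_0$ this follows from \eqref{eq:bessel}, since
$|\cos|\ge\frac12$ on two thirds of each period. For $1\le y\le y_0$, the
exceptional set has measure at most that of
$\{\rho\in[a,y_0b]:|\Phi(\rho)|<c\}$. This tends to zero with $c$, because
$\Phi$ has finitely many zeros on that interval.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wave}]
Let $A=[2r,1-2r]^d$, so $\vol(A)\ge0.96$, and let
$h=r(G/T)^{1/(2d+1)}\le r$. The set $A$ contains
$n\ge(1-5r)^dh^{-d}\ge h^{-d}/2$ disjoint cubes $z_i+[0,h)^d$. Put
$\psi_i(z)=\psi((z-z_i)/h)$ and
\[
w^s=v_A+\frac12\sum_{i=1}^ns_i\psi_i.
\]
This is a probability density bounded by $2$. Let $\nu$ be $G$ times Lebesgue
measure on $[r,1-r]^d$. Lemma~\ref{lem:info} applies, and given $s$ each $x_t$
has Lebesgue density $w^s*v_{\B(0,r)}\le2$.

We exhibit a statistic correlated with $s_i$. Let $\tau=c(h/r)^{(d+1)/2}$, and
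let $P$ be the orthogonal projection in $L^2(\R^d)$ onto the frequencies with
$|\Phi(r|\omega|)|\ge\tau$. Claim~\ref{clm:fourier} with $y=r/h$ gives
$\|P\psi_i\|^2\ge ch^d$. Define a real function $g_i\in L^2$ by
$\hat g_i(\omega)=\hat\psi_i(\omega)/\Phi(r|\omega|)$ on these frequencies and
$\hat g_i=0$ elsewhere. By Plancherel's theorem,
$\|g_i\|\le\|P\psi_i\|/\tau$ and
$\E[g_i(x_t)\mid s]=\langle P\psi_i,w^s\rangle$. Set
\[
Y_i=\frac1T\sum_tg_i(x_t)-\langle P\psi_i,v_A\rangle,
\qquad\text{so that}\qquad
\E[Y_i\mid s]=\frac12\sum_js_j\langle P\psi_i,\psi_j\rangle.
\]
Then $\E[s_iY_i]=\frac12\|P\psi_i\|^2$. The functions $h^{-d/2}\psi_j$ are
orthonormal, and the conditional variance of $Y_i$ is at most
$2\|g_i\|^2/T$. By Bessel's inequality,
\[
\E Y_i^2\le\left(\frac{h^d}4+\frac2{T\tau^2}\right)\|P\psi_i\|^2
\lesssim h^d\|P\psi_i\|^2,
\]
where we used $T\tau^2h^d=c^2Gr^d\gtrsim1$. By Cauchy--Schwarz,
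\[
\E\big[\E[s_i\mid x_1,\dots,x_T]^2\big]\ge\frac{\E[s_iY_i]^2}{\E Y_i^2}
\gtrsim\frac{\|P\psi_i\|^2}{h^d}\gtrsim1.
\]
The expected regret is therefore $\Omega(h^{-d})=\Omega(G(T/G)^{d/(2d+1)})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:caps}}

\begin{proof}
Using a grid, place $N=\Theta(G)$ disjoint balls of radius $3r$, called sites,
in $[\frac34,1]\times[0,1]^{d-1}$. Let
$A=[2r,\frac34-3r]\times[2r,1-2r]^{d-1}$, which has volume at least $2/3$.

{\it The caps.} For an integer $J\ge1$, choose unit vectors $u_1,\dots,u_{2J}$
at pairwise distance $\Omega(J^{-1/(d-1)})$. Let $\delta=c_0J^{-2/(d-1)}$ for
a small constant $c_0=c_0(d)\le\frac12$. At a site with center $c$, define
\[
y_i=c+2r(1-\delta)u_i,\qquad L_i=\B(c,r)\cap\B(y_i,r).
\]
The lens $L_i$ lies within distance $r\sqrt{2\delta}$ of $c+r(1-\delta)u_i$,
so the lenses are disjoint if $c_0$ is small enough. Each contains a double
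cone of total height $2r\delta$ and base radius $r\sqrt\delta$. Hence
$\vol(L_i)\gtrsim r^d\delta^{(d+1)/2}$.

{\it The measure $\nu$.} At each site, let $\nu$ put mass $1-\frac1{2J}$ on
$c$ and mass $\frac1{2J}$ on each $y_i$. A point $z\in\B(c,r)$ belongs to at
most one lens. So $\nu(\B(z,r))\le1$ for such $z$, with equality on the
lenses. At other points of the site, $\nu(\B(z,r))\le2J\cdot\frac1{2J}=1$. Now
add to $\nu$ the Lebesgue measure on $A+\B(0,r)$, multiplied by $G$. This
contributes at most one to $\nu(\B(z,r))$ for every $z$, exactly one for
$z\in A$, and nothing for $z$ in a site. Thus $\nu(\B(z,r))\le1$ everywhere,
with equality on $A$ and on all lenses.

{\it The comparators.} Pair up the lenses within each site, and let
$s\in\{\pm1\}^{NJ}$ select one lens from each pair. The union $L^s$ of the
selected lenses has volume
$\Omega(J\delta^{(d+1)/2})=\Omega(J^{-2/(d-1)})$. Put
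\[
\mu=2NJ^2/T,\qquad w^s=(1-\mu)v_A+\mu v_{L^s}.
\]
If $\mu\le1$, then $w^s$ is a density, and for $1/p=1-\sigma$ its $L^p$ norm
is at most $\frac32+\mu\vol(L^s)^{-\sigma}$. Both $\mu\le1$ and
$\mu\vol(L^s)^{-\sigma}\le\kappa/4$ hold when
\[
J\le J_0:=c_1\min\left\{(\kappa T/G)^{\frac{d-1}{2(d-1+\sigma)}},\
\sqrt{T/G}\right\}
\]
for a small constant $c_1$. In that case $w^s$ is $(\kappa,\sigma)$-smooth.

If $J_0<1$, the claimed bound is $O(G)$ and follows from
Theorem~\ref{thm:wave}. Otherwise take $J=\lfloor J_0\rfloor$ and apply
Lemma~\ref{lem:info}. A task has center $y_i$ with probability
$\frac1{2J}\cdot\frac\mu{NJ}=\frac1T$ if $L_i$ is selected, and with
probability zero if it is not. So each sign is determined by the tasks with
probability at least $1-1/e$. The expected regret is at least
$\frac12(1-1/e)NJ\gtrsim GJ_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:blocks}}

\begin{proof}
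Measure lengths in units of $r$, so that the $C_t$ are unit balls. This
multiplies volumes by $r^{-d}=\Theta(G)$. Let $K\ge16d$ be a power of two, to
be fixed at the end. Put $s_j=K^{-j}$ and $\Delta_j=2ds_j^2$. A
\emph{$j$-cube} is a half-open cell of the grid $s_j\mathbb Z^d$. For
$X\subset[T]$ let $\delta_X(z)=\min_{t\in X}|z-x_t|^2$. We will use the
identity
\begin{equation}\label{eq:four}
|z-x'|^2+|z'-x|^2=|z-x|^2+|z'-x'|^2+2\langle z-z',x-x'\rangle.
\end{equation}
A block of generation $j$ consists of nonempty sets $X\subset[T]$ and
$Z\subset C$ and a \emph{budget} $b>0$ such that:
\begin{enumerate}
\item[(i)] the centers $x_t$, $t\in X$, lie in one $j$-cube, and $Z$ lies in
one $j$-cube;
\item[(ii)] $w(C_t\cap Z)\le b$ for all $t\in X$;
\item[(iii)] if $j\ge1$, then $1-\Delta_j<\delta_X(z)\le1$ for all $z\in Z$.
\end{enumerate}
Its \emph{core} is $Z^\circ=\{z\in Z:\delta_X(z)\le1-\Delta_{j+1}\}$.

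{\it Generation zero.} Group the tasks by the $0$-cube containing $x_t$ and by
the power of two $b$ with $b/2<w(C_t)\le b$. There are $O(G\log T)$ groups.
For each group $X$, at most $3^d$ $0$-cubes $Q$ meet a ball of the group, and
for each of them we create the block $(X,Q\cap C,b)$. The products $X\times Z$
are disjoint and cover all pairs with $z\in C_t$. The blocks containing task
$t$ have total budget at most $2\cdot3^dw(C_t)$.

{\it Children.} Let $(X,Z,b)$ have generation $j$, and let $Q,Q'$ be
$(j+1)$-cubes. Consider the tasks $t\in X$ for which $x_t\in Q'$ and $C_t$
meets $Q\cap(Z\setminus Z^\circ)$. Label each with the least
$b'\in\{b,b/2,\dots,b/K^d\}$ such that $b'\ge w(C_t\cap Z\cap Q)$. For each
label $b'$ that occurs, let $X'$ be the set of tasks with that label, and
create the child $(X',Z',b')$ with
\[
Z'=Q\cap(Z\setminus Z^\circ)\cap\bigcup_{t\in X'}C_t.
\]
It satisfies (i) and (ii) by construction. It satisfies (iii) because
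$1\ge\delta_{X'}\ge\delta_X>1-\Delta_{j+1}$ on $Z'$.

The set $X\times Z^\circ$ and the sets $X'\times Z'$ are disjoint subsets of
$X\times Z$, and they cover all its pairs with $z\in C_t$. Part (a) follows by
induction. A fixed task $t$ enters at most one child for each of the $K^d$
possible cubes $Q$, with budget at most $2w(C_t\cap Z\cap Q)+b/K^d$. These
budgets sum to at most $3b$. Therefore
\begin{equation}\label{eq:budget}
\sum_{R\in\cR_j:\,t\in X_R}b_R\le2\cdot3^{d+j}w(C_t).
\end{equation}

{\it The mass of a core.} For $z\in Z^\circ$ let $\pi(z)$ be a nearest center
among $\{x_t:t\in X\}$. Group the points of $Z^\circ$ by the pair of
$(j+1)$-cubes containing $z$ and $\pi(z)$. There are at most $K^{2d}$ groups.
Let $z,z'$ be in the same group. From \eqref{eq:four} and
$|z'-\pi(z)|\ge|z'-\pi(z')|$ we get
\[
|z-\pi(z')|^2\le\delta_X(z)+2\langle z-z',\pi(z)-\pi(z')\rangle
\le1-\Delta_{j+1}+2ds_{j+1}^2=1.
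\]
So each group lies in a single ball $C_t$ with $t\in X$, and (ii) gives
\begin{equation}\label{eq:core}
w(Z^\circ)\le K^{2d}b.
\end{equation}

{\it Tight pairs.} Fix a block of generation $j\ge1$. Call $(x,z)$
\emph{$\Delta$-tight} if $x$ is the center of a task in $X$, $z\in Z$,
$|z-x|\le1$, and $\delta_X(z)>1-\Delta$. By (iii), every $z\in Z$ belongs to a
$\Delta_j$-tight pair. Fix one such pair $(x^0,z^0)$, and let $e$ be the unit
vector in the direction of $z^0-x^0$. By (i), every center $x$ of the block
and every $z\in Z$ satisfy
\begin{equation}\label{eq:axis}
|z-x-e|\le2\sqrt d\,s_j+\Delta_j\le\tfrac14.
\end{equation}
Let $(x,z)$ and $(x',z')$ be $\Delta$-tight. Then $|z-x|^2$ and $|z'-x'|^2$
are at most $1$, while $|z-x'|^2$ and $|z'-x|^2$ exceed $1-\Delta$. In
particular,
\begin{align*}
-\Delta&\le|z'-x|^2-|z-x|^2=\langle z'-z,\,(z'-x)+(z-x)\rangle,\\
-\Delta&\le|z-x'|^2-|z-x|^2=\langle x-x',\,(z-x')+(z-x)\rangle.
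\end{align*}
By \eqref{eq:axis}, the second vector in each inner product is within
$\frac12$ of $2e$. Using these inequalities also with the two pairs exchanged,
and using \eqref{eq:four} for the last bound, we obtain
\begin{equation}\label{eq:tight}
|\langle z-z',e\rangle|\le\frac\Delta2+\frac{|z-z'|}4,\qquad
|\langle x-x',e\rangle|\le\frac\Delta2+\frac{|x-x'|}4,\qquad
\langle z-z',x-x'\rangle\ge-\Delta.
\end{equation}

{\it The volume of a block.} Take $\Delta=\Delta_j$. By the first inequality
in \eqref{eq:tight}, a line parallel to $e$ meets $Z$ in a set of diameter at
most $2\Delta_j/3$. The projection of $Z$ onto $e^\perp$ has diameter at most
$\sqrt d\,s_j$. So $Z$ has volume $O(s_j^{d+1})$ in the present units. The
same bound is trivial for $j=0$. This proves the volume bound in (b).

{\it The number of children.} In this paragraph the constants depend on $d$
only, and not on $K$. Take $\Delta=\Delta_{j+1}$. The cubes $(Q',Q)$ produce a
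child only if $Q'\times Q$ contains a $\Delta$-tight pair. For two tight pairs
put $D=|z-z'|+|x-x'|$ and $y=(z+x)-(z'+x')$, and let $P$ be the projection
onto $e^\perp$. By \eqref{eq:tight}, we have $|y|^2\ge D^2/2-2\Delta$ and
$|\langle y,e\rangle|\le\Delta+D/4$. Hence
\[
D/\sqrt2\le|Py|+\Delta+D/4+\sqrt{2\Delta},
\qquad\text{and so}\qquad D=O(|Py|+s_{j+1}).
\]
The points $P(z+x)$ range over a set of diameter at most $2\sqrt d\,s_j$ in a
space of dimension $d-1$. Divide this set into $O(K^{d-1})$ pieces of diameter
at most $s_{j+1}$. Tight pairs that map into the same piece are within
$O(s_{j+1})$ of each other, so they occupy $O(1)$ pairs of cubes. Each pair of
cubes has at most $1+d\log_2K$ labels. The block therefore has at most
$A_dK^{d-1}\log K$ children, where $A_d$ depends only on $d$.

{\it Choosing $K$.} Take $K$ so large that $A_d\log K\le K^\epsilon$ and
$3\le K^\epsilon$. A block of generation zero has at most
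$K^{2d}(1+d\log_2K)$ children, which is a constant. Later blocks have at most
$K^{d-1+\epsilon}$ children. This proves the count in (b). Part (c) follows
from (ii), \eqref{eq:budget}, and \eqref{eq:core}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sparse}}

\begin{proof}
Split points into copies so that each point $i$ has $y_i^0:=w_i/a_i\le1$. Let
$u_i=a_i\phi(i)$, and for $\delta>0$ let $D_i=\|u_i\|^2+\delta$. Let $y$
minimize
\[
\Psi(y)=\Big\|\sum_i(y_i-y_i^0)u_i\Big\|^2+2\sum_iD_iy_i(1-y_i)
\]
over vectors with entries in $[0,1]$, subject to $\sum_i(y_i-y_i^0)=0$ and
$\sum_i(y_i-y_i^0)a_ih(i)=0$ for all $h\in H$. These constraints have rank at
most $q=\dim H+1$.

Let $I=\{i:0<y_i<1\}$. The directions $\xi\in\R^I$ that preserve the
constraints form a subspace of dimension at least $|I|-q$. Along each of them
the second derivative of $\Psi$ is nonnegative, which means
$\|\sum_i\xi_iu_i\|^2\ge2\sum_iD_i\xi_i^2$. So the Gram matrix of the vectors
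$u_i/\sqrt{D_i}$, $i\in I$, has at least $|I|-q$ eigenvalues that are at least
$2$. Its trace is at most $|I|$, which forces $|I|\le2q$. In addition, at most
$\sum_iy_i^0=\int a^{-1}dw$ entries of $y$ equal one.

The measure $\hat w_i=a_iy_i$ thus has the required support size and agrees
with $w$ on $H$. Its squared error is at most
\[
\Psi(y)\le\Psi(y^0)\le2\int a\|\phi\|^2dw+2\delta\sum_iy_i^0.
\]
Let $\delta\to0$ along a subsequence on which $y$ converges. The support bound
and the constraints hold in the limit.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
{\it Preparing the comparator.} The smooth densities form a convex set
containing $v$. We may therefore replace $w$ by a minimizer of $\sum_tf_t$ on
the segment from $w$ to $v$. At this minimizer the derivative of the loss in
the direction of $v$ is nonnegative, that is,
$\sum_t(1-v(C_t)/w(C_t))\ge0$. Hence $\sum_t1/w(C_t)\le GT$, and in particular
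$w(C_t)\ge1/(GT)$.

Call a cube of the grid of side $2^{-n}$ \emph{bad} if it meets the boundary
of some $C_t$. Any other cube lies inside or outside each $C_t$. The bad cubes
have total volume $O(T2^{-n})$. By smoothness, their mass is at most
$1/(2GT^2)$ for some $n=O(\log(\kappa T))$. Delete this mass from $w$ without
renormalizing. Each $w(C_t)$ is multiplied by at least $1-\frac1{2T}$, so the
total loss grows by at most one. The new measure, still called $w$, has mass
at most one and satisfies $w(E)\le\kappa\vol(E)^\sigma$. With $p_t=w(C_t)$, we
have
\begin{equation}\label{eq:inverse}
\sum_t\frac1{p_t}\le2GT.
\end{equation}
Since $G\le T$, Lemma~\ref{lem:blocks} applies. We use it with a parameter
$\epsilon_0\in(0,1)$ chosen below. Put
\[
k=(\kappa T/G)^\theta,\qquad\ell_j=kK^{-j(d-1+\epsilon_0)},
\]
and let $J=O(\log(\kappa T))$ be the first index with $\ell_J\le1$.

{\it A low-dimensional approximation.} Fix $R\in\cR_j$ with $j<J$. We claim
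that $X_R$ can be divided into $\tilde O(\ell_j)$ classes so that tasks $t,t'$
in the same class satisfy
\begin{equation}\label{eq:class}
w\big((C_t\triangle C_{t'})\cap Z_R^\circ\big)\le\ell_j^{-1/d}w(Z_R^\circ).
\end{equation}
This is trivial if $w(Z_R^\circ)=0$. Otherwise, sample
$q=\lceil2\ell_j^{1/d}\log T\rceil$ points from $w$ conditioned on
$Z_R^\circ$. For a pair violating \eqref{eq:class}, the sample misses
$C_t\triangle C_{t'}$ with probability at most $T^{-2}$. Some sample therefore
separates all such pairs. Classify the tasks by which points of this sample
their balls contain. The class is determined by the signs of $q$ quadratic
polynomials at $x_t\in\R^d$. Any $q$ polynomials of bounded degree in $d$
variables have $O(q^d)$ sign patterns \cite[Theorem~6.2.1]{matousek}, which
proves the claim.

Choose a representative of each class, write $t(R)$ for the representative of
$t$ in block $R$, and set
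\[
h_t=\sum_{j<J}\ \sum_{R\in\cR_j:\,t\in X_R}\1_{C_{t(R)}\cap Z_R^\circ}.
\]
By Lemma~\ref{lem:blocks}(b), the functions $h_t$ span a space of dimension
$\sum_{j<J}|\cR_j|\,\tilde O(\ell_j)=\tilde O(Gk)$.

Let $U_0=C$, and let $U_j=\bigcup_{R\in\cR_j}Z_R$ for $j\ge1$. By part (a),
$|\1_{C_t}-h_t|$ is the indicator of a disjoint union of sets
$E_{t,j}\subset U_j$, $0\le j\le J$. For $j<J$, the set $E_{t,j}$ is the union
of $(C_t\triangle C_{t(R)})\cap Z_R^\circ$ over the blocks $R\in\cR_j$
containing $t$. For $j=J$, it is the corresponding union of $C_t\cap Z_R$. By
part (c), \eqref{eq:class}, and $\ell_J\le1$,
\begin{equation}\label{eq:residual}
w(E_{t,j})\lesssim K^{j\epsilon_0}\ell_j^{-1/d}p_t
\qquad\text{for }0\le j\le J.
\end{equation}

{\it Sparsification.} Part (b) gives
$\vol(U_j)\lesssim K^{-j(2-\epsilon_0)}\log T$. By smoothness,
$w(U_j)=\tilde O(\mu_j)$ for $\mu_j=\kappa K^{-j\sigma(2-\epsilon_0)}$. Define
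\[
\frac1{a(z)}=Gk\sum_{j=0}^J\frac{\1_{U_j}(z)}{\mu_j},\qquad
\phi(z)=\left(\frac{\1_{C_t}(z)-h_t(z)}{p_t}\right)_{t\in[T]}.
\]
Then $\int a^{-1}dw=\tilde O(Gk)$, and $a\le\mu_j/(Gk)$ on $U_j$. Let $H$ be
spanned by the $h_t$, the constant function, and $\sum_t\1_{C_t}/p_t$.

Divide the union of the cubes that are not bad into finitely many parts on
which $a$, all $\1_{C_t}$, and all $h_t$ are constant. Move the mass of each
part to one of its points and apply Lemma~\ref{lem:sparse}. We obtain a
measure $\hat w$ with the same total mass as $w$ and with $S=\tilde O(Gk)$
atoms, none in a bad cube. Put $u_t=\hat w(C_t)/p_t-1$. By the choice of $H$,
we have $\sum_tu_t=0$ and $(u_t)_t=\int\phi\,d(\hat w-w)$. Using
\eqref{eq:residual} and then \eqref{eq:inverse},
\begin{equation}\label{eq:error}
\sum_tu_t^2\le2\sum_t\frac1{p_t^2}\sum_{j=0}^J\frac{\mu_j}{Gk}\,w(E_{t,j})
\lesssim\frac{\kappa T}{k^{1+1/d}}
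\sum_{j=0}^JK^{j\left(\frac{d-1}d-2\sigma+3\epsilon_0\right)}.
\end{equation}

Suppose first that $\sigma>\frac{d-1}{2d}$. Choose $\epsilon_0$ with
$3\epsilon_0\le2\sigma-\frac{d-1}d$. The last sum is then at most $J+1$, and
$\kappa T=Gk^{2+1/d}$, so $\sum_tu_t^2=\tilde O(Gk)$.

Otherwise $d\ge2$ and $\kappa T=Gk^{2+2\sigma/(d-1)}$. The last term of the
sum in \eqref{eq:error} is now the largest, and $K^J\le Kk^{1/(d-1)}$. Hence
$\sum_tu_t^2=\tilde O(Gk^{1+3\epsilon_0})$, and we take
$\epsilon_0=\min\{\epsilon,1\}/3$.

{\it Rounding.} Let the atoms of $\hat w$ have masses $\hat w_i\in(0,1]$ and
lie in grid cubes $Q_i$. Let $\tilde w$ be the density \eqref{eq:expert} with
$b_i=\lceil T\hat w_i\rceil$. No $Q_i$ is bad, so
\[
\tilde w(C_t)\ge\frac{T\hat w(C_t)+1/G}{T+S+1}.
\]
We also have
\[
\log\frac{p_t}{\hat w(C_t)+1/(GT)}\le-u_t+4u_t^2\log(GT).
\]
For $u_t\ge-\frac12$ this follows from $-\log(1+u_t)\le-u_t+u_t^2$. For
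$u_t<-\frac12$ it holds because the left side is at most $\log(GT)$. Summing
over $t$ and using $\sum_tu_t=0$ gives
\[
\sum_t\big(f_t(\tilde w)-f_t(w)\big)\le S+1+4\log(GT)\sum_tu_t^2.
\]
By \eqref{eq:bayes}, the loss of the mixture exceeds that of $\tilde w$ by at
most $O(S(n+\log T))=\tilde O(Gk)$. Adding these two bounds and the unit cost
of deleting the bad cubes proves the theorem.
\end{proof}

\end{document}
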